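# Which Models Can Be Viewed as 'Probabilistic'? A Converse to Entropification

Claude

*Autonomous unpublished manuscript*

**Abstract**

Before MDL or Bayesian inference can be applied to decision rules, each rule must be translated into a set of probability distributions. Grünwald's 'entropification' does this so that better rules get shorter expected code lengths (*optimality*) and each rule's best-fitting distribution predicts its true error (*reliability*). It requires a 'simple' error function. We show that, up to a change of base measure, other translations need this requirement too, however many parameters they use. We assume bounded errors, normalized densities that are bounded above and away from zero, and a compactness condition which on finite sample spaces is just closedness.

Two competing rules admit an optimal and reliable translation near a given error level if and only if their errors have the same distribution, with mean above that level, under some such density. For conditional models on a large enough finite input space, the analogous criterion characterizes the admissible error functions. It excludes binary classification with unequal costs and squared error on a bounded interval. On a finite sample space, if no positive density equalizes the two error distributions, then meeting both requirements to within $\delta$ costs at least of order $\ln(1/\delta)$ nats per observation. This order is attained.

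## 1 INTRODUCTION

The Minimum Description Length (MDL) Principle compares hypotheses by code length. A classifier or a regression function does not come with a code, so one has to be supplied. Grünwald [5] gives a rule $H$ the densities proportional to $\exp(-\beta\,\mathrm{ER}(\cdot|H))$, where ER is the error function and $\beta$ is fitted to the data. His Theorem 1 says that this *entropification* works even when all these densities are far from the truth. If the best $\beta$ is positive, then the density with the shortest expected code length belongs to the best rule in the class, and it predicts that rule's expected error exactly.

The theorem assumes that ER is *simple*: the normalizing constant must not depend on $H$. Section 8.2 of [5] notes that this excludes important cases, such as asymmetric classification costs, and announces that a more general definition can handle them. There seems to be plenty of room for one. We could add parameters, let code lengths depend non-linearly on the error, or design a different family of distributions for every rule.

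We show that, for bounded errors and under the regularity conditions below, the room is very small as long as the codes remain probability distributions on the given sample space. We allow each rule its own set of distributions, of no prescribed form. We ask for optimality and reliability only while the rule's error lies in some interval, which may be arbitrarily short. We prove three results.

1. For two competing rules, this can be achieved exactly when entropification achieves it after a change of base measure (Theorem 1).
2. On a finite sample space, if no base measure makes the error simple, then accuracy $\delta$ requires an expected code length of order at least $\ln(1/\delta)$. For small $\delta$ such a code is longer than the uniform code. A matching construction exists for, among others, suitable pairs of nested classifiers with unequal costs (Theorem 2).
3. For conditional models and the class of all rules on a large finite input space, one base measure must work for all decisions at once (Theorem 3).

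The idea of the proof is that reliability forces each rule's set of distributions to be closed under small exponential tilts by that rule's error. Optimality forces the fitted distributions of two rules to be tilts of one another whenever the rules tie. These two constraints are compatible only if two Laplace transforms coincide.

Sections 2 and 3 give notation, the problem and earlier work. Section 4 describes the base measures involved. Section 5 states the theorems and Section 6 discusses their limits. Proofs are in the appendix.

## 2 PRELIMINARIES

The sample space $\Omega=\Omega_x\times\Omega_y$ carries a finite measure $\mu$, which is counting measure if $\Omega$ is finite. We identify functions that agree almost everywhere. We write $\|u\|$ for the essential supremum of $|u|$ and $\langle u,v\rangle=\int uv\,d\mu$.

A *rule* is a map $H$ from $\Omega_x$ to a decision space $\Delta$. Its error is the function $\mathrm{ER}_H(x,y)=\mathrm{ER}(y;H(x))$.

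We treat two settings together by dividing $\Omega$ into *blocks*.

- In the *joint setting*, which is that of [5], the only block is $\Omega$.
- In the *conditional setting*, $\Omega_x$ is finite and the blocks are the sets $\{x\}\times\Omega_y$. Here $\mu$ is the product of counting measure and a finite measure on $\Omega_y$.

A *source* $P$ is a probability density on $\Omega$; it plays the role of the truth. A *probabilistic model* $K$ is a positive function that integrates to 1 over every block. Given a source $P$, we write $\bar K$ for the density that equals $P(B)K$ on each block $B$. In the joint setting $\bar K=K$. In the conditional setting, $\bar K$ draws $x$ from the source and then $y$ from $K$.

The following conditions are assumed throughout.

**C1** ER is bounded and every $\mathrm{ER}_H$ is measurable.

**C2** Every density and probabilistic model considered is bounded and bounded away from zero. The bounds may vary from one to another.

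The expected error of $H$ is $R_H(P)=\langle P,\mathrm{ER}_H\rangle$. For bounded $u$, the *tilt* $K[u]$ is $Ke^{-u}$ renormalized on every block. Note that $K[u][w]=K[u+w]$.

## 3 THE PROBLEM

**Translations** Entropification assigns to $H$ the set $\{U[\beta\,\mathrm{ER}_H]:\beta\ge0\}$, where $U$ is uniform. We drop this form altogether.

**Definition 1** *A* translation *of a class of rules $\mathcal M$ assigns to each $H\in\mathcal M$ a nonempty set $\mathcal K_H$ of probabilistic models satisfying*

**C3** *for every $c$, the set $\{\ln K: K\in\mathcal K_H,\ \int-\ln K\,d\mu\le c\}$ is compact in $\|\cdot\|$.*

*The expected code length of $H$ at a source $P$ is*
$$L_H(P)=\min_{K\in\mathcal K_H}\langle P,-\ln K\rangle .$$
*A minimizer is called a* fit *of $H$ at $P$.*

Condition C3 guarantees that fits exist; see (2) in the appendix. On a finite $\Omega$ it only says that $\mathcal K_H$ is closed within the positive models. There, nothing is lost by excluding models with zeros, since their expected code length is infinite at every source. We assume no parameterization, smoothness or convexity, and no relation between the sets given to different rules.

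**Definition 2** *Let $J$ be an open interval and $\delta\ge0$. A translation is* $\delta$-faithful on $J$ *if the following hold for every source $P$ and every $H\in\mathcal M$ with $R_H(P)\in J$.*

**(R)** *Every fit $K$ of $H$ at $P$ satisfies $|\langle\bar K,\mathrm{ER}_H\rangle-R_H(P)|\le\delta$.*

**(O)** *Every $G\in\mathcal M$ with $R_G(P)<R_H(P)-\delta$ satisfies $L_G(P)<L_H(P)$.*

*If $\delta=0$, we call the translation* faithful on $J$.

For $\delta=0$, (R) is the reliability conclusion of [5, Theorem 1] for the class $\{H\}$, and (O) is its optimality conclusion for the class $\{H,G\}$. As with entropification, a rule keeps its distributions when a competitor is added or removed. The interval $J$ takes the place of the requirement that the best $\beta$ be positive.

**Earlier Work** Codes that are linear in the error go back to Rissanen [12], Barron [1] and Yamanishi [13]. Grünwald returns to entropification in [6]. Normalizing constants that do not depend on the decision are also the defining feature of proper dispersion models [9]. Recent papers [11, 14] ask when an exponentiated loss is a likelihood, possibly for a different base measure. They start from the exponential form, whereas we have to derive it.

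Closest in spirit are the theorems that characterize exponential families by a property of maximum likelihood. These include Gauss's principle [2] and the characterizations of consistent pseudo-likelihoods for means [4] and quantiles [10]. Our Lemma 5 is a non-smooth, approximate relative of these results. They concern a single family, while our obstruction comes from comparing the families of two rules.

An optimal decision and its expected error can be elicited jointly by a suitable scoring rule [3], but that score need not be a code length. The inconsistency found by Grünwald and Langford [7] is a different phenomenon: it involves infinitely many rules and a simple error function. We know of no earlier impossibility result for translations of unrestricted form.

## 4 CARRIERS

**Definition 3** *A* carrier *for $\mathcal M$ is a probabilistic model $q$ such that, on every block, the distribution of $\mathrm{ER}_H$ under $q$ is the same for all $H\in\mathcal M$. A* carrier for ER *is a density on $\Omega_y$ under which $\mathrm{ER}(\cdot\,;a)$ has the same distribution for all $a\in\Delta$.*

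A bounded distribution is determined by its Laplace transform. So, in the joint setting, ER is simple for $\mathcal M$ exactly when the uniform density is a carrier. The next fact is Grünwald's theorem with $q$ in place of the uniform density.

**Fact 1** *Let $q$ be a carrier for $\mathcal M$ in the joint setting, or a carrier for* ER *in the conditional setting. Suppose the common error distribution is not a point mass. Let $r_{\min}$ be the minimum of its support and $r_0$ its mean. Then $\mathcal K_H=\{q[\beta\,\mathrm{ER}_H]:\beta\ge0\}$ is a translation that is faithful on $(r_{\min},r_0)$.*

For two rules on a finite space, the existence of a carrier is easy to test.

**Fact 2** *Let $\Omega$ be finite. For each block $B$, form the directed multigraph on error values with one edge $\mathrm{ER}_H(\omega)\to\mathrm{ER}_G(\omega)$ for each $\omega\in B$. Then $\{H,G\}$ has a carrier if and only if every edge of each graph lies on a directed cycle. Loops count as cycles.*

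**Example 1 [Unequal Costs]** Let $\Omega_x$ be finite and $\Omega_y=\Delta=\{0,1\}$. A false negative costs 1, a false positive costs $c>0$ with $c\ne1$, and a correct decision costs 0.

A point with $H(x)=0$ and $G(x)=1$ contributes the edges $0\to c$ and $1\to0$. A point with the opposite disagreement contributes their reverses, and a point of agreement contributes loops. Hence in the joint setting two distinct classifiers have a carrier if and only if their positive regions are not nested. Two distinct threshold classifiers $\mathbf 1\{x\ge\tau\}$ never have one. In the conditional setting, no two distinct classifiers have one.

**Example 2 [Bounded Regression and Forecasting]** A carrier forces the errors to have the same essential range. So there is none, in either setting, for the following pairs of constant rules:

- squared or absolute error on $[0,1]$ with Lebesgue measure, and decisions $0$ and $1/2$;
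- the same errors on $\{1,\dots,m\}$ with $m\ge3$, and decisions 1 and 2;
- logarithmic error for a binary outcome, and forecasts $1/2$ and $1/3$.

**Example 3 [A Non-Uniform Carrier]** Take three outcomes and two decisions, with errors $(0,1,1)$ and $(1,0,0)$. This error function is not simple for the two constant rules, but $(1/2,1/4,1/4)$ is a carrier.

## 5 THEOREMS ON FAITHFUL TRANSLATIONS

Our first theorem is a converse to Fact 1 for two rules. A faithful translation of a class is faithful for every pair in it, so the necessary condition applies to competing pairs in any class.

**Theorem 1** *Consider the joint setting, under C1–C3. Let $H$ and $G$ be rules and $P$ a source with $R_G(P)<R_H(P)=t$. The following are equivalent.*

1. *Some translation of $\{H,G\}$ is faithful on an open interval containing $t$.*
2. *$\{H,G\}$ has a carrier $q$ with $\langle q,\mathrm{ER}_H\rangle>t$.*

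*Moreover, for any translation as in item 1, every fit of $H$ at $P$ equals $q[\beta\,\mathrm{ER}_H]$ for some carrier $q$ and some $\beta>0$.*

Conditions (R) and (O) refer to the errors only through their expectations. The theorem says that they nevertheless force two entire error distributions to agree.

**The Price of Approximation** One might hope that the obstruction disappears once a small tolerance is allowed. The next theorem shows that a small tolerance has to be paid for in code length.

**Theorem 2** *Let $\Omega$ be finite. Let $H$ and $G$ be rules and $P$ a source with $R_G(P)<R_H(P)=t$.*

1. *In either setting, suppose that $\{H,G\}$ has no carrier. For every open interval $J\ni t$ there are $c,C>0$ such that, for all $\delta\in(0,1)$, every translation that is $\delta$-faithful on $J$ satisfies*
$$L_H(P)\ \ge\ c\ln(1/\delta)-C. \tag{1}$$
2. *In the joint setting, suppose there is a distribution $q_0$ on $\Omega$, with zeros allowed, under which $\mathrm{ER}_H$ and $\mathrm{ER}_G$ have the same distribution. Suppose that $t$ lies strictly between the minimum and the mean of this distribution. Then there are an open interval $J\ni t$ and a constant $C$ such that, for every $\delta\in(0,1)$, some translation of $\{H,G\}$ is $\delta$-faithful on $J$ and has $L_H,L_G\le\ln(1/\delta)+C$ at all sources.*

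The constants in (1) do not depend on the translation. Thus, without a carrier, there is a fixed $\delta_0>0$ such that no translation that does as well as the uniform code for $H$ at $P$ is $\delta_0$-faithful on $J$.

**Example 4 [Unequal Costs, Continued]** In the joint setting of Example 1, take two distinct nested classifiers that agree at some point $x_0$. Let $0<t<\min(1,c)$. A source as in Theorem 2 exists: put most of the mass on $x_0$, and let the labels favor $G$ where the rules disagree. There is no carrier, but a suitable $q_0$ can be supported on $\{x_0\}\times\Omega_y$. For the interval $J$ of item 2, the least code length compatible with accuracy $\delta$ is therefore $\Theta(\ln(1/\delta))$ as $\delta\to0$.

**Characterizing Error Functions** We now ask when all rules for a given error function can be translated at once.

**Theorem 3** *Consider the conditional setting, under C1–C3. Suppose that the functions $\mathrm{ER}(\cdot\,;a)$, $a\in\Delta$, are not all equal, and let*
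$$\inf_a\operatorname{ess\,inf}\mathrm{ER}(\cdot\,;a)<t<\sup_a\operatorname{ess\,sup}\mathrm{ER}(\cdot\,;a).$$
*There is an $n_0$ such that, for every finite $\Omega_x$ with at least $n_0$ points, the following are equivalent.*

1. *The class of all rules $\Omega_x\to\Delta$ has a translation that is faithful on an open interval containing $t$.*
2. ER *has a carrier under which the mean error exceeds $t$.*

So for the error functions of Examples 1 and 2, item 1 fails at every such level $t$ once $\Omega_x$ is large enough. For the 0/1-error with $m\ge2$ classes, the only carrier is uniform, and the attainable levels are exactly $0<t<1-1/m$. These are the levels at which entropification has a finite positive $\beta$.

## 6 WHAT IS NOT RULED OUT?

### 6.1 GIVING UP A REQUIREMENT

**Normalization** Our models put all their mass on $\Omega$, and the predicted error is the expectation under the fitted model, as in [5]. Suppose instead that we may add a fictitious twin of each outcome, with the errors of $H$ and $G$ exchanged. Then every pair becomes simple, but the predicted error counts events that cannot occur. The idea of letting fictitious outcomes absorb probability is not ours; compare [6].

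Our theorems do not cover such defective codes, or error estimates computed from a fit in some other way. They do imply that the extension announced in [5, Section 8.2] cannot in general be a faithful translation. For the logarithmic error, they leave open an adaptation in which the tilted forecast replaces $H$ as the predictor.

**Reliability for Both Rules** Suppose that only the better of two rules had to be reliable, in the joint setting on a finite space. We could then give each rule all the sources under which it is at least as good as the other. This amounts to learning the source itself, and so avoids the misspecification that entropification is meant to handle.

**Expected Code Length** Like [5, Theorem 1], our results concern code length per observation. A procedure may give both rules the same expected code length and choose between them by other means.

### 6.2 OPEN QUESTIONS

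For three or more rules in the joint setting, Theorem 1 gives a carrier for each competing pair. We do not know whether a common carrier is necessary there. We also do not know whether the class of all classifiers with unequal costs has $\delta$-faithful translations for arbitrarily small $\delta$ when code lengths are unrestricted. Unbounded errors are not covered by our proofs.

## APPENDIX: PROOFS OF THEOREMS 1–3

We write $f=\mathrm{ER}_H$, $g=\mathrm{ER}_G$ and $d=g-f$. A common increasing affine change of the errors only moves $J$ and rescales $\delta$ and $\beta$. We may therefore assume that all errors lie in $[0,1]$. We abbreviate $K[sf]$ to $K^s$, so that
$$e^{-|s|}\le K^s/K\le e^{|s|}.$$

Let $p=\operatorname{ess\,inf}P$, and let $n_B$ be the number of blocks. Applying $-\ln K\ge-K$ to $\langle P-p,-\ln K\rangle$ gives
$$\langle P,-\ln K\rangle\ \ge\ p\int-\ln K\,d\mu-n_B\|P\|. \tag{2}$$
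By C3, expected code length thus has compact sublevel sets on $\mathcal K_H$, and fits exist.

Let $\psi(z)=z+e^{-z}-1\ge0$. For given block masses, the Kullback–Leibler divergence between $\bar K$ and $\bar M$ is
$$D(K\|M)=\langle\bar K,\ln(K/M)\rangle=\langle\bar K,\psi(\ln(K/M))\rangle .$$

### THREE LEMMAS ON TILTING

The first lemma moves a source in such a way that a best model stays best when all models are tilted. Its comparison of divergences is the perturbation argument of Holley and Stroock [8].

**Lemma 4** *Let $P$ be a source, $K$ a model and $0<\theta\le e^{-|s|}$. Put*
$$\tilde P=\bar K^s+\theta(P-\bar K).$$
*Then $\tilde P$ is a source with the same block masses as $P$, and $\tilde P\ge\theta P$. For every model $M$,*
$$\langle\tilde P,\ln(K^s/M^s)\rangle\ \ge\ \theta\langle P,\ln(K/M)\rangle+(1-\theta e^{|s|})\,D(K^s\|M^s).$$

**Proof** The first claims hold because $\bar K^s\ge\theta\bar K$ and $P-\bar K$ integrates to zero on each block.

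Let $u=\ln(K/M)$ and $w=\ln(K^s/M^s)$. On each block $B$, the difference $w-u$ is a constant $c_B$. Hence
$$\langle\tilde P,w\rangle=D(K^s\|M^s)+\theta\langle P,u\rangle-\theta D(K\|M).$$
Since $\psi\ge0$,
$$e^{|s|}D(K^s\|M^s)\ge\langle\bar K,\psi(w)\rangle=D(K\|M)+\sum_BP(B)\psi(c_B)\ge D(K\|M).$$
Combining the two displays proves the lemma. □

In the next two lemmas, the translation is $\delta$-faithful on $J$ and $0<\rho\le1/2$. The first says that tilting all of $\mathcal K_H$ hardly changes the code length.

**Lemma 5** *Suppose $[R_H(P)-\rho,R_H(P)+\rho]\subset J$. Then, for $|s|\le\rho$,*
$$\Big|\min_{M\in\mathcal K_H}\langle P,-\ln M^s\rangle-L_H(P)\Big|\le\delta .$$

**Proof** Call the minimum $m(s)$. It is attained by (2) and C3, because tilting is continuous and changes code lengths by at most $|s|$. The function $m$ is 1-Lipschitz, and $m(0)=L_H(P)$.

Fix $s$ and a minimizer $M$. Put $N=M^s$ and $\theta=e^{-|s|}$. Apply Lemma 4 to $N$ with tilt $-s$. For the source $\tilde P=\bar M+\theta(P-\bar N)$ and every $M_1\in\mathcal K_H$, it gives
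$$\langle\tilde P,\ln(M/M_1)\rangle\ge\theta\langle P,\ln(N/M_1^s)\rangle\ge0 .$$
So $M$ is a fit of $H$ at $\tilde P$. Since $\tilde P\ge\theta P$, we have $|R_H(\tilde P)-R_H(P)|\le1-\theta\le\rho$. Condition (R) therefore applies at $\tilde P$, and yields
$$\theta\,|\langle P-\bar N,f\rangle|\le\delta.$$

The smooth function $u\mapsto\langle P,-\ln M^u\rangle$ lies above $m$ and touches it at $s$. Its derivative there is $\langle P-\bar N,f\rangle$. Hence $|m'|\le e^{\rho}\delta$ wherever $m$ is differentiable in $[-\rho,\rho]$. Integrate, and use $\rho e^\rho\le1$. □

The next lemma says that $H$ is almost unbeaten under its own models and their tilts.

**Lemma 6** *Let $\delta\le\rho$, and fix positive block masses. Let $K\in\mathcal K_H$ satisfy $[\langle\bar K,f\rangle-2\rho,\langle\bar K,f\rangle+2\rho]\subset J$. Then $\langle\bar K^s,d\rangle\ge-3\sqrt\delta$ for $|s|\le\rho$.*

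**Proof** The source $Q=\bar K^s$ has $|R_H(Q)-\langle\bar K,f\rangle|\le\rho$. Let $M$ be a fit of $H$ at $Q$. Lemma 5 gives $L_H(Q)\le\langle Q,-\ln K^s\rangle+\delta$, that is, $D(K^s\|M)\le\delta$.

By (R), $R_H(\bar M)$ is within $\delta$ of $R_H(Q)$, so it lies in $J$. At the source $\bar M$, no model has a shorter expected code length than $M$. Hence $L_G(\bar M)\ge L_H(\bar M)$, and (O) implies $\langle\bar M,d\rangle\ge-\delta$.

Pinsker's inequality gives $\int|Q-\bar M|\,d\mu\le\sqrt{2\delta}$. Since $|d|\le1$, we get $\langle Q,d\rangle\ge-\delta-\sqrt{2\delta}\ge-3\sqrt\delta$. □

### THE MAIN PROPOSITION

**Proposition 7** *In either setting, let $P$ be a source with $R_G(P)<R_H(P)\in J$, and let $K$ be a fit of $H$ at $P$.*

1. *If the translation is faithful on $J$, then $K[-\beta f]$ is a carrier for $\{H,G\}$ for some $\beta>0$.*
2. *If $\Omega$ is finite, there is a constant $C$, independent of the translation and of $\delta$, with the following property. Put $\kappa=\min(1/2,\min K)$. If the translation is $\delta$-faithful on $J$ and $0<\delta\le\kappa^C$, then there is a model $q\ge\kappa^C$ such that, for all blocks $B$ and values $v$,*
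$$|q(B\cap\{f=v\})-q(B\cap\{g=v\})|\le\kappa^{-C}\delta^{1/8}.$$

**Proof** We prove both items with $\delta>0$. A faithful translation is $\delta$-faithful for every $\delta>0$, so for item 1 we will let $\delta\to0$ with $K$ fixed.

Put $t=R_H(P)$ and $\gamma=-\langle P,d\rangle\in(0,1]$. Fix $0<\rho\le\gamma/16$ with $[t-5\rho,t+5\rho]\subset J$. For item 1, choose any $\kappa\le1/2$ with $\kappa\le K\le1/\kappa$. Bars refer to the block masses of $P$.

Constants $C$ may change from line to line. They depend only on $\Omega$, $\mu$, the blocks, $f$, $g$, $P$ and $J$. We write $a\preceq b$ if $a\le\kappa^{-C}b$; since $\kappa\le1/2$, this absorbs constant factors. We call a quantity *small* if it is at most $\kappa^C$ for a sufficiently large $C$. We take $\delta$ small, and in particular $6\sqrt\delta\le\rho$.

**Step 1: Sources at which the rules almost tie.** By (R), $|\langle\bar K,f\rangle-t|\le\delta$. Put $a_s=\langle\bar K^s,d\rangle$. Lemma 6 and the bounds on $K^s/K$ give
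$$a_s\ge-3\sqrt\delta,\qquad|a_s-a_0|\le2\rho\qquad(|s|\le\rho). \tag{3}$$
In particular, $d$ is non-constant on some block, since otherwise $a_0=-\gamma$.

For $s\in[0,\rho]$, define
$$\theta_s=\frac{a_s+4\sqrt\delta}{a_0+\gamma},\qquad P_s=\bar K^s+\theta_s(P-\bar K).$$
By (3), $\theta_s>0$ and $1-\theta_s\ge(\gamma-3\rho)/2\ge\gamma/4$. Therefore
$$1-\theta_se^{s}\ge\eta:=1-e^{-\gamma/8}.$$
So $P_s$ is a source with $P_s\ge\eta\bar K^s$, and $1\preceq P_s\preceq1$. By construction,
$$\langle P_s,d\rangle=-4\sqrt\delta,\qquad|\langle P_s-\bar K^s,f\rangle|\le\delta. \tag{4}$$
Both $R_H(P_s)$ and $R_G(P_s)$ are thus within $2\rho$ of $t$.

Let $M\in\mathcal K_H$. Apply Lemma 4 to $K$ and $M^{-s}$, and then Lemma 5 at $P$. This gives
$$\langle P_s,\ln(K^s/M)\rangle\ \ge\ -\delta+\eta D(K^s\|M). \tag{5}$$

For real $w$ and $|v|<b$ we have
$$b\psi(w)+vw\ge-v^2/b.$$
Indeed, the minimum over $w$ is $-b[(1+x)\ln(1+x)-x]$ with $x=v/b$, and $\ln(1+x)\le x$.

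Let $v$ now be a function with $\int v\,d\mu=0$ and $\|v\|$ small. Then $P_s+v$ is a source at which both expected errors lie in $J$. Use the last inequality pointwise, with $b=\eta\bar K^s$ and $w=\ln(K^s/M)$. Together with (5), it gives
$$L_H(P_s+v)\ \ge\ \langle P_s+v,-\ln K^s\rangle-\delta-\kappa^{-C}\|v\|^2. \tag{6}$$

**Step 2: The fit of $G$ is almost a tilt of $K^s$ by $d$.** Let $N_s$ be a fit of $G$ at $P_s$, and put $k_s=\ln(K^s/N_s)$. By (4), (O) and Lemma 5 at $P_s$,
$$L_G(P_s)<L_H(P_s)\le\langle P_s,-\ln K^s\rangle+\delta.$$
Hence
$$\langle P_s,k_s\rangle\le\delta. \tag{7}$$

Suppose that $v$ is as in (6) and $\langle v,d\rangle=6\sqrt\delta$. At $P_s+v$, the rule $H$ beats $G$ by $2\sqrt\delta>\delta$. Condition (O), with the roles exchanged, gives
$$L_H(P_s+v)<L_G(P_s+v)\le\langle P_s+v,-\ln N_s\rangle.$$
By (6),
$$\langle P_s+v,k_s\rangle\ge-\delta-\kappa^{-C}\|v\|^2. \tag{8}$$

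From (7) and (2) we get $\int-\ln N_s\,d\mu\preceq1$. This provides a bound $A\ge1$ on all the $\|k_s\|$, as follows.

- In item 2, $-\ln N_s\ge0$ and $\mu$ is counting measure, so we can take $A\preceq1$.
- In item 1, C3 puts all the $k_s$ in one compact set that does not depend on $\delta$. So $A$ can be chosen independently of $\delta$.

Since $d$ is non-constant, we can write uniquely
$$k_s=c_s+\lambda_sd+r_s,$$
where $c_s,\lambda_s$ are real and $r_s$ is orthogonal to $1$ and $d$ in $L^2(\mu)$. The quantities $|c_s|$, $|\lambda_s|$ and $\|r_s\|$ are at most $CA$.

Let $e_0$ be the element of the span of $1$ and $d$ with $\int e_0\,d\mu=0$ and $\langle e_0,d\rangle=1$. Use (8) with
$$v=6\sqrt\delta\,e_0-\delta^{1/4}r_s/A,$$
which has $\|v\|\le C\delta^{1/4}$. Subtracting (7) gives
$$6\sqrt\delta\,\lambda_s-\delta^{1/4}\langle r_s,r_s\rangle/A=\langle v,k_s\rangle\ge-\kappa^{-C}\sqrt\delta .$$
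So the $L^2$ norm of $r_s$ is $\preceq A\delta^{1/8}$.

Inequalities (7) and (8) also give $|\langle P_s,k_s\rangle|\preceq A\delta^{1/4}$. Since
$$\langle P_s,k_s\rangle=c_s-4\sqrt\delta\,\lambda_s+\langle P_s,r_s\rangle,$$
we obtain $|c_s|\preceq A\delta^{1/8}$. Altogether, the $L^2$ norm of $k_s-\lambda_sd$ is $\preceq A\delta^{1/8}$. Define
$$\varepsilon=\sqrt\delta+\sup_{0\le s\le\rho}\|k_s-\lambda_sd\| .$$

In item 2, the $L^2$ norm dominates $\|\cdot\|$, so $\varepsilon\preceq\delta^{1/8}$. In item 1, the functions $k_s-\lambda_sd$ lie in a fixed $\|\cdot\|$-compact set. On such a set, convergence to zero in $L^2$ implies convergence to zero in $\|\cdot\|$. Hence $\varepsilon\to0$ as $\delta\to0$. In both cases we may assume that $\varepsilon$ is small.

**Step 3: Bounds on $\lambda_s$.** Put $K^{s,\lambda}=K[sf+\lambda d]$ and
$$\Phi_B(s,\lambda)=\ln\int_BK^se^{-\lambda d}\,d\mu,\qquad\Phi=\sum_BP(B)\Phi_B .$$
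The first and second derivatives of these functions are bounded by an absolute constant. Direct differentiation gives
$$-\partial_\lambda\Phi=\langle\bar K^{s,\lambda},d\rangle,\qquad(\partial_s+\partial_\lambda)\Phi=\langle\bar K^s,f\rangle-\langle\bar K^{s,\lambda},g\rangle. \tag{9}$$
Because $N_s=K^se^{-k_s}$ is normalized on every block,
$$|\Phi_B(s,\lambda_s)|\le\varepsilon,\qquad\|\ln(N_s/K^{s,\lambda_s})\|\le2\varepsilon. \tag{10}$$

The set $\{d\le-\gamma\}$ has positive measure, since $\langle P,d\rangle=-\gamma$. If $\lambda_s>0$, the first bound in (10) therefore gives $\kappa e^{\gamma\lambda_s}\le C$. So there is a $\Lambda\ge1$, independent of $s$ and $\delta$, with
$$\lambda_s\le\Lambda-1,\qquad e^\Lambda\preceq1.$$

The derivative $\partial_\lambda^2\Phi$ is the average over blocks of the variance of $d$ under $K^{s,\lambda}$. It is positive everywhere, because $d$ is non-constant on some block. For $|s|\le\rho$ and $-1\le\lambda\le\Lambda$ we have $1\preceq K^{s,\lambda}$. On that range, therefore,
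$$\sigma\le\partial_\lambda^2\Phi\le1\quad\text{for some }\sigma\text{ with }1\preceq\sigma. \tag{11}$$

We claim that $\lambda_s\ge\rho/2$. By (R), $\langle\bar N_s,g\rangle$ is within $3\rho$ of $t$. So Lemma 6 applies to $N_s$, with the roles of $H$ and $G$ exchanged. It shows that the mean of $d$ under $\overline{N_s[-\rho g]}$ is at most $3\sqrt\delta$.

By (10), $N_s[-\rho g]$ is within a factor $e^{\pm4\varepsilon}$ of $K^{s-\rho,\lambda_s-\rho}$. Using (9) and (3), we find
$$-\partial_\lambda\Phi(s-\rho,\lambda_s-\rho)\le C\varepsilon,\qquad-\partial_\lambda\Phi(s-\rho,0)\ge-3\sqrt\delta .$$
If $\lambda_s-\rho\le-\rho/2$, then convexity and (11) would make the first left-hand side exceed the second by at least $\sigma\rho/2$. This is impossible for small $\varepsilon$, which proves the claim.

**Step 4: $\lambda_s$ grows at unit speed.** By (R) for $N_s$ and by (4),
$$|\langle\bar N_s,g\rangle-\langle\bar K^s,f\rangle|\le6\sqrt\delta.$$
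With (9) and (10), this gives
$$|(\partial_s+\partial_\lambda)\Phi(s,\lambda_s)|\le C\varepsilon. \tag{12}$$
Since $\Phi(s,0)=0$, strong convexity (11) and (10) imply
$$\partial_\lambda\Phi(s,\lambda_s)\ge\sigma\lambda_s/2-\varepsilon/\lambda_s\ge\sigma\rho/8 .$$
This derivative remains at least $\sigma\rho/16$ within distance $\sigma\rho/16$ of $\lambda_s$. So $\Phi(s,\cdot)$ has a positive zero $z(s)$ in that neighborhood, with $|z(s)-\lambda_s|\preceq\varepsilon$.

By strict convexity, $z(s)$ is the only positive zero. The implicit function theorem then shows that $z$ is smooth on $[0,\rho]$, and that
$$1-z'(s)=\frac{(\partial_s+\partial_\lambda)\Phi}{\partial_\lambda\Phi}(s,z(s)).$$
By (12) and the bound on second derivatives, $|1-z'(s)|\preceq\varepsilon$.

Put $\beta=\lambda_0\in[\rho/2,\Lambda]$. Integrating gives $|\lambda_s-\beta-s|\preceq\varepsilon$. By (10), $|\Phi_B(s,\beta+s)|\preceq\varepsilon$ for every block $B$. In terms of $q=K[-\beta f]$, this reads
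$$\Big|\ln\int_Bq\,e^{-(\beta+s)g}\,d\mu-\ln\int_Bq\,e^{-(\beta+s)f}\,d\mu\Big|\preceq\varepsilon\qquad(0\le s\le\rho). \tag{13}$$

**Step 5: Conclusion.** For item 1, let $\delta\to0$ along a sequence for which $\beta$ converges in $[\rho/2,\Lambda]$. In the limit, (13) says that on every block the Laplace transforms of $f$ and $g$ under $q$ agree on an interval. So their distributions agree, and $q$ is a carrier.

For item 2, we have $q\ge\kappa e^{-\beta}\ge\kappa^C$. Let $b_v=q(B\cap\{f=v\})-q(B\cap\{g=v\})$. Both integrals in (13) are at most 1, so
$$\Big|\sum_vb_ve^{-\beta v}e^{-sv}\Big|\preceq\varepsilon\qquad(0\le s\le\rho).$$
Here $v$ ranges over the fixed finite set of values of $f$ and $g$. The functions $s\mapsto e^{-sv}$ are linearly independent on $[0,\rho]$. By equivalence of norms in finite dimension, $|b_v|e^{-\beta v}\preceq\varepsilon$. Since $e^\beta\preceq1$ and $\varepsilon\preceq\delta^{1/8}$, item 2 follows. □

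### PROOF OF FACTS 1 AND 2

**Proof (of Fact 1)** Let $Z(\beta)$ be the Laplace transform of the common error distribution. As $\beta\to\infty$, we have $\beta^{-1}\ln Z(\beta)\to-r_{\min}$, while $\int f\,d\mu>r_{\min}\mu(\Omega)$. Hence $\int-\ln q[\beta f]\,d\mu\to\infty$, which gives C3. Next,
$$L_H(P)=\langle P,-\ln q\rangle+h(R_H(P)),\qquad h(r)=\min_{\beta\ge0}\{\beta r+\ln Z(\beta)\}.$$
For $r\in(r_{\min},r_0)$, the minimizer is the unique $\beta>0$ with $-Z'(\beta)/Z(\beta)=r$. This is (R).

Since the minimizer is positive, $h$ is strictly increasing on $(r_{\min},r_0)$. Every rule has expected error above $r_{\min}$ at every source, so (O) follows. □

**Proof (of Fact 2)** The two errors have the same distribution on a block exactly when the edge weights $q(\omega)$ give equal inflow and outflow at every vertex. If every edge lies on a cycle, add up one cycle through each edge and normalize. This gives a carrier.

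Conversely, suppose the edge of $\omega_0\in B$ lies on no cycle. Let $S$ be the set of values reachable from $g(\omega_0)$, including $g(\omega_0)$ itself. No edge leaves $S$, and the edge of $\omega_0$ enters it. So every model $q$ satisfies
$$q(B\cap\{g\in S\})-q(B\cap\{f\in S\})\ \ge\ q(\omega_0)>0, \tag{14}$$
and is not a carrier. □

### PROOF OF THEOREM 1

If a carrier exists, then $f$ is non-constant. Otherwise $g$ would be the same constant, contradicting $R_G(P)<R_H(P)$.

Given item 2, we therefore have $r_{\min}<t<r_0$, and Fact 1 gives item 1.

Given item 1, let $K$ be any fit of $H$ at $P$. By Proposition 7, $q=K[-\beta f]$ is a carrier for some $\beta>0$, and $K=q[\beta f]$. The mean of the non-constant function $f$ under $K[-bf]$ increases strictly with $b$. By (R), it follows that $\langle q,f\rangle>\langle K,f\rangle=t$. □

### PROOF OF THEOREM 2

**Item 1.** Let $K$ be a fit of $H$ at $P$, and take $\kappa$ and $C$ from Proposition 7, item 2. Since there is no carrier, Fact 2 supplies $\omega_0$ and $S$ as in (14).

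If $\delta\le\kappa^C$, apply (14) to the model $q$ given by the proposition. This yields
$$\kappa^C\le q(\omega_0)\le|S|\,\kappa^{-C}\delta^{1/8}.$$
So, whether or not $\delta\le\kappa^C$, we have $\delta\ge\kappa^{C_1}$ for a constant $C_1$ independent of the translation. All code lengths are nonnegative, and hence
$$L_H(P)\ \ge\ (\min P)\ln\frac1{\min K}\ \ge\ (\min P)\Big(\frac{\ln(1/\delta)}{C_1}-\ln2\Big).$$

**Item 2.** Let $Z_0$ be the common Laplace transform of the errors under $q_0$. Choose an open interval $J\ni t$ whose closure lies strictly between the minimum and the mean of the error under $q_0$. Choose $b$ so large that $-Z_0'(b)/Z_0(b)<\inf J$. With $U$ uniform and $\alpha\in(0,1)$, put
$$q_\alpha=(1-\alpha)q_0+\alpha U,\qquad\mathcal K_F=\{q_\alpha[\beta\,\mathrm{ER}_F]:0\le\beta\le b\}\qquad(F=H,G).$$

For small $\alpha$ and both rules, the predicted error is above $J$ at $\beta=0$ and below $J$ at $\beta=b$. So at any source $Q$ with $R_F(Q)\in J$, the optimal $\beta$ is interior. Its first-order condition is (R), with tolerance zero.

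Let $h_0(r)=\min_{0\le\beta\le b}\{\beta r+\ln Z_0(\beta)\}$. This function is concave, and its slope at $\sup J$ is the minimizing $\beta$, a number $c_0>0$. Its slope is therefore at least $c_0$ on $(-\infty,\sup J]$.

For both rules, the logarithm of the normalizing constant differs from $\ln Z_0$ by at most $C_0\alpha$ on $[0,b]$, for some constant $C_0$. Hence, at every source $Q$,
$$|L_F(Q)-\langle Q,-\ln q_\alpha\rangle-h_0(R_F(Q))|\le C_0\alpha .$$
If $R_H(Q)\in J$ and $R_G(Q)<R_H(Q)-\delta$, it follows that
$$L_G(Q)-L_H(Q)<-c_0\delta+2C_0\alpha.$$
The same holds with the rules exchanged. Taking $\alpha=c_1\delta$ for a small constant $c_1$ gives (O).

Finally, the choice $\beta=0$ shows that $L_F\le\ln(|\Omega|/\alpha)=\ln(1/\delta)+C$. □

### PROOF OF THEOREM 3

Write $\ell_a=\mathrm{ER}(\cdot\,;a)$. If ER has a carrier, then the common distribution is not a point mass, since the $\ell_a$ are not all equal. Every $\ell_a$ then has essential infimum $r_{\min}$, so $r_{\min}<t$. Thus item 2 implies item 1 by Fact 1.

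For the converse, our assumptions provide decisions $a_1,a_1',a_2,a_3$ and densities $p_1,p_2,p_3$ on $\Omega_y$, satisfying C2, such that
$$E_{p_1}\ell_{a_1'}<E_{p_1}\ell_{a_1},\qquad E_{p_2}\ell_{a_2}<t<E_{p_3}\ell_{a_3}.$$
Choose positive weights $w_1,w_2,w_3$ that sum to 1 and satisfy $\sum_iw_iE_{p_i}\ell_{a_i}=t$. Put
$$\gamma_0=w_1E_{p_1}[\ell_{a_1}-\ell_{a_1'}]>0.$$
Take an integer $n\ge2$ with $1/n<\gamma_0$, and set $n_0=3n$.

Split $\Omega_x$ into three groups of at least $n$ points each. Let $P$ spread mass $w_i$ evenly over group $i$, with conditional density $p_i$ there. Let $H$ equal $a_i$ on group $i$, so that $R_H(P)=t$. Fix a fit $K$ of $H$ at $P$.

Let $G_0$ be $H$ with $a_1$ replaced by $a_1'$ on group 1. For $x\in\Omega_x$ and $a\in\Delta$, let $G_{x,a}$ be $G_0$ with its value at $x$ changed to $a$. Each of these rules beats $H$ at $P$ by at least $\gamma_0-1/n>0$. For each such rule $G$, Proposition 7 gives $\beta_G>0$ such that $K[-\beta_Gf]$ is a carrier for $\{H,G\}$.

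We claim that all the $\beta_G$ are equal. Given $G=G_{x,a}$, pick a point $x'\ne x$ in group 1. There, both $G$ and $G_0$ take the value $a_1'$. The carrier property on the block of $x'$ shows that both $\beta_G$ and $\beta_{G_0}$ solve
$$E_{K(\cdot|x')}\exp\big(-\lambda(\ell_{a_1'}-\ell_{a_1})\big)=1 .$$
The left side is strictly convex in $\lambda$ and equals 1 at $\lambda=0$. So the equation has at most one positive solution, which proves the claim. Call the common value $\beta$.

Let $q_x$ be the restriction of $K[-\beta f]$ to the block of $x$. Under $q_x$, every $\ell_a$ has the same distribution as $\ell_{H(x)}$, by the carrier property for $G_{x,a}$. So each $q_x$ is a carrier for ER, and so is the mixture $q=\sum_xP(x)q_x$.

The mean error under $q$ is $\langle\overline{K[-\beta f]},f\rangle$. Since a carrier exists, $f$ is non-constant on every block. As $\beta>0$, this mean exceeds $\langle\bar K,f\rangle$, which equals $t$ by (R). □
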